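# Variance Reduction in Graph Sampling Using the Links Between Sampled Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a simple graph with $N$ nodes, none of them isolated, and average degree $d$. Lu and Wang showed, to first order, that $n$ random edge (RE) samples estimate $d$ with variance below $d^3/n$. We first give an estimator that uses the same data and has mean squared error at most $d^2(d-1)/(n+1)$ for every $n$. Our main result improves the order of the bound. Suppose that $N$ is known, and that we observe $O(n)$ RE samples, $O(n)$ uniform random node (RN) samples, and the links between the sampled nodes. Then the mean squared error can be reduced to

$$O\left(d^2\min\left\{1,\ \frac dn,\ \frac{(N/d)^{1/3}}{n^{4/3}},\ \frac{N}{dn^2}\right\}\right).$$

For $n$ up to a small constant times $N/d$, this is optimal in the worst case, even among adaptive methods that read entire neighbour lists. With such access and $N$ known, relative error $\varepsilon$ therefore takes $\Theta(N^{1/5}\varepsilon^{-8/5})$ queries in the worst case, for $\varepsilon$ between $N^{-1/2}$ and a small constant. The best earlier bound was $\tilde O(N^{1/5}\varepsilon^{-2})$.

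**Keywords:** Graph sampling, Average degree, Random edge sampling, Induced subgraph, Minimax error.

## 1. Introduction

Large networks are usually studied through an interface that reveals a few nodes at a time. Each request has a cost, so even the average degree $d$ must be estimated from a sample. Uniform random node (RN) sampling does poorly when the degrees vary widely. Lu and Wang [12] argued that random edge (RE) sampling avoids this difficulty. Their main theorem bounds the variance of the harmonic mean of $n$ sampled degrees by $d^3/n$, whatever the degree distribution.

That theorem leaves two questions. First, it rests on a truncated Taylor expansion, and we will see that it can fail at any fixed $n$. Second, its relative variance $d/n$ is large in well connected networks. The Twitter graph in [12] has $d=70.51$, so the bound asks for about 700,000 samples to reach a standard error of 1%.

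The harmonic mean ignores which sampled nodes are linked to each other. Beretta, Chakrabarty and Seshadhri [2] recently showed that this information helps when the number of nodes $N$ is known and RN samples are also available. They reach relative error $\varepsilon$ with $\tilde O(\varepsilon^{-2}\min\{d,(N/d)^{1/4}\})$ queries. They ask whether the logarithmic factors and the dependence on $\varepsilon$ can be improved [2, Question 1.7].

This paper improves both, for graphs without isolated nodes. Given $N$, both kinds of samples, and the subgraph they induce, we replace the factor $d$ in the relative variance $d/n$ by a constant times

$$\min\{d,\ x^{1/3},\ x\},\qquad x=\frac{N}{dn}.$$

The new factor decreases as the sample grows. The reason is that every edge is informative in one of two ways. If an endpoint has small degree, RN and RE sampling reach it at comparable rates, and the ratio of the rates reveals $d$. If both endpoints have large degree, the edge is likely to appear as a link between separately sampled nodes, at a rate that also reveals $d$.

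Our main contribution is this upper bound (Theorem 3), together with a matching lower bound for $n$ up to a small constant times $N/d$ (Theorem 4). We also prove a finite-sample bound below $d^3/n$ in the original setting of [12], which needs neither $N$, nor RN samples, nor links (Theorem 1). When each adjacency test is charged separately, our estimator removes the logarithmic factors from the corresponding bound of [2] (Corollary 1).

Section 2 describes the sampling methods and related work. Section 3 derives the estimators and their errors. Section 4 proves the lower bound.

## 2. Background and Related Work

### 2.1. RN Samples, RE Samples, and Links

Throughout, the graph is simple and undirected, with $N$ nodes and no isolated nodes. Thus $1\le d<N$. Table 1 lists the notation. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Table 1: Notation**

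| Notation | Meaning |
|---|---|
| $A$ | adjacency matrix |
| $d_v$ | degree of node $v$ |
| $\tau=\sum_v d_v$ | volume, the number of ordered adjacent pairs |
| $d=\tau/N$ | average degree |
| $\pi_v=d_v/\tau$ | degree-proportional distribution |
| $t$ and $\kappa=t/d$ | a trial value of $d$, and its ratio to $d$ |

An RN sample is a uniform node $y$. An RE sample is a uniform ordered adjacent pair $(u,v)$, so each endpoint has distribution $\pi$. Samples are independent, and the degrees of sampled nodes are observed.

Links can be obtained in two ways. A *pair query* returns one entry $A_{uv}$. A *list query* returns all neighbours of a named node, so the subgraph induced by $k$ nodes costs at most $k$ list queries. Each sample also counts as one query. We measure accuracy by the mean squared error, which bounds the variance from above.

An example shows why the harmonic mean must be modified. Take a clique on $D+1$ nodes, together with $D(D+1)/2$ disjoint edges. Then $d<2$, and the clique holds half of the edges. The harmonic mean of the degrees from $n$ RE samples equals $D$ with probability $2^{-n}$, and equals $1$ with the same probability. Its variance is at least $2^{-n-1}(D-1)^2$, which exceeds $d^3/n$ for large $D$. The bound in [12] should therefore be read as asymptotic in $n$ for a fixed graph.

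### 2.2. Pertinent Work

Feige [8] and Goldreich and Ron [9] began the study of average degree estimation from RN samples. With RN samples and list queries, Tětek and Thorup [15] obtained $\tilde O(\varepsilon^{-1}\sqrt{N/d}+\varepsilon^{-2})$ queries.

Motwani, Panigrahy and Xu [14] combined uniform and proportional samples. Beretta and Tětek [3] improved their bound to $O(N^{1/3}\varepsilon^{-4/3})$, and also gave an $O(d/\varepsilon^2)$ method with constant success probability. Later bounds involve the arboricity, as in Chanda [5], or the matching number, as in Fan and Shin [7]. These estimators do not test for links between separately sampled nodes.

The closest work is [2], which Table 2 compares with ours. That paper also shows that $\Omega(N^{1/3})$ queries are needed if any one of three resources is withheld: the value of $N$, the RN samples, or the links. Its $N^{1/5}$ algorithm uses only the *number* of links inside chosen sets, whereas ours uses the links themselves. To our knowledge, its bound was also the best available with list queries.

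**Table 2: Worst-case queries for relative error $\varepsilon$, with RN and RE samples and $N$ known**

| Access | Beretta et al. [2] | This paper |
|---|---|---|
| Pair queries | $\tilde O(N^{1/4}\varepsilon^{-2})$ and $\Omega(N^{1/4})$ | $O(N^{1/4}\varepsilon^{-2})$ |
| List queries | $\tilde O(N^{1/5}\varepsilon^{-2})$ and $\Omega(N^{1/5})$ | $\Theta(N^{1/5}\varepsilon^{-8/5})$ for $N^{-1/2}\le\varepsilon\le c$ |

We borrow several ideas. The division of labour between low-degree nodes and links among high-degree nodes comes from [2], where it is implemented by binning the degrees. Kurant, Butts and Markopoulou [11] used induced links earlier to estimate graph size. Our balance equation adapts the acceptance ratio method of Bennett [1], also known as bridge sampling [13]. Smoothed degrees $d_v+t$ appear in Dasgupta, Kumar and Sarlós [6]. Section 3.1 applies Rao–Blackwell averaging [4] to a shrinkage estimator of an inverse binomial proportion; see [17] for such estimators. Section 3.4 uses Hoeffding's decomposition [10]. Graphs made of cliques and a matching serve as hard instances in [2, 5].

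## 3. Variance Reduction Using Links

We first treat RE samples alone. The main bound is then developed in three steps. We set up an equation whose root estimates $d$. We bound the small and large deviations of that root. Finally, we correct the root when the sample is large.

### 3.1. Error of RE Sampling Alone

Let $u_1,\dots,u_n$ be the first endpoints of $n$ RE samples. For each $i$, imagine an independent coin with success probability $1/d_{u_i}$. The number $B$ of successes is binomial with parameters $n$ and $p=\sum_v\pi_v/d_v=1/d$. Define

$$\hat d_{RE}=E\left[\frac{n+2}{B+2}\,\middle|\,u_1,\dots,u_n\right]=(n+2)\int_0^1 s\prod_{i=1}^n\left(1-\frac{1-s}{d_{u_i}}\right)ds. \tag{1}$$

The second form follows from $1/(B+2)=\int_0^1s^{B+1}ds$, and involves no coins.

Let $Y$ be binomial with parameters $n+2$ and $p$. For $0\le b\le n$,

$$\Pr(B=b)=\frac{(b+2)(b+1)}{(n+2)(n+1)p^2}\Pr(Y=b+2).$$

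By Jensen's inequality and $b+1\le b+2$,

$$E(p\,\hat d_{RE}-1)^2\le\sum_b\Pr(B=b)\frac{\big((n+2)p-(b+2)\big)^2}{(b+2)^2}\le\frac{\operatorname{var}(Y)}{(n+2)(n+1)p^2}=\frac{d-1}{n+1}.$$

This proves our first result.

**Theorem 1.** *For every graph without isolated nodes and every $n\ge1$, the estimator (1) satisfies*

$$E(\hat d_{RE}-d)^2\le\frac{d^2(d-1)}{n+1}<\frac{d^3}{n}.$$

### 3.2. The Balance Equation

From now on $N$ is known. Fix $r\ge1$ such that $r+1$ divides $n$. Draw RE samples $e_i=(u_i,v_i)$ and RN samples $y_i$ for $1\le i\le n$. Split the indices into consecutive groups of size $r+1$, and write $i\sim k$ for distinct indices in the same group. Whenever $i\sim k$, observe the links between the endpoints of $e_i$ and those of $e_k$. This takes $2nr$ pair queries.

For $t>0$, define four weights with values in $[0,1]$:

$$p_t(v)=\frac{t}{t+d_v},\qquad q_t(v)=\frac{d_v}{t+d_v},$$

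$$a_t(u,v)=\frac{A_{uv}\,Nt}{Nt+rd_ud_v},\qquad w_t(u,v)=\frac{rd_ud_v}{Nt+rd_ud_v}.$$

Let $h_t(e_i,e_k)$ be the average of $a_t$ over the four choices of one endpoint from each edge. With the sum over $i\sim k$ running over all $nr$ ordered pairs, put

$$S(t)=\sum_i p_t(u_i),\qquad L(t)=\sum_{i\sim k}h_t(e_i,e_k),\qquad P(t)=S(t)+L(t),$$

$$Q(t)=\sum_i q_t(y_i)+\sum_i w_t(u_i,v_i).$$

The *balance estimator* $T$ is the root of

$$F(t):=1+P(t)-Q(t)=0. \tag{2}$$

Here $P$ is strictly increasing and $Q$ is strictly decreasing. Also $F$ is continuous, tends to $1-2n$ as $t\to0$, and is positive for large $t$. So there is exactly one root.

The weights satisfy

$$\pi_v\,p_t(v)=\kappa\,\frac{q_t(v)}{N},\qquad r\,\pi_u\pi_v\,a_t(u,v)=\kappa\,\frac{A_{uv}\,w_t(u,v)}{\tau}. \tag{3}$$

Write $I(t)=EQ(t)$. Summing (3) gives

$$EP(t)=\kappa I(t),\qquad EF(t)=1+(\kappa-1)I(t). \tag{4}$$

Thus $I:=I(d)$ measures how sharply the equation locates $d$. We claim that on every graph

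$$I\ge\frac{n}{4\min\{d,\lambda\}},\qquad\text{where }\lambda=\max\left\{1,\left(\frac{N}{dr}\right)^{1/3}\right\}. \tag{5}$$

Since $d_v\ge1$, we have $q_d(v)\ge1/(2d)$, so $I\ge n/(2d)$. For the other bound, let $(u,v)$ be an RE sample and put $s=\min\{d_u,d_v\}/d$. By (3) and the symmetry of $u$ and $v$,

$$\frac In=E\left[\frac{p_d(u)+p_d(v)}2+w_d(u,v)\right]\ge E\left[\frac1{2(1+s)}+\frac{s^2}{\lambda^3+s^2}\right].$$

If $s\le\lambda$, the first term is at least $1/(4\lambda)$. If $s\ge\lambda$, the second is at least $1/(2\lambda)$. This proves (5). The argument applies edge by edge, which is why no logarithm is lost.

### 3.3. Error of the Balance Estimator

**Small deviations.** Each of $S(t)$ and $Q(t)$ is a sum of independent variables in $[0,1]$, so its variance is at most its mean.

The terms of $L(t)$ are dependent, but no node has much influence on them. For every node $u$,

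$$\sum_v\pi_v\,a_t(u,v)\le\sum_vA_{uv}\frac{d_v}{\tau}\cdot\frac{Nt}{rd_ud_v}=\frac\kappa r.$$

Hence $g(e)=Eh_t(e,e_2)$ is at most $\kappa/r$ for every fixed edge $e$. With $\mu=Eh_t(e_1,e_2)$, we have $\operatorname{var}(h_t)\le\mu$ and $\operatorname{var}(g(e_1))\le\kappa\mu/r$. Terms with disjoint indices are independent, and terms sharing exactly one index have covariance $\operatorname{var}(g(e_1))$. Therefore

$$\operatorname{var}L(t)=2nr\operatorname{var}(h_t)+4nr(r-1)\operatorname{var}(g(e_1))\le(2+4\kappa)\,EL(t). \tag{6}$$

For $\kappa\le2$, it follows that

$$\operatorname{var}F(t)\le3\big(10\,EP(t)+EQ(t)\big)\le63\,I(t).$$

Both $q_t$ and $w_t$ have the form $z/(t+z)$. So $I(t)$ decreases with $t$, while $tI(t)$ increases.

Let $0<\varepsilon\le1$. At $t=(1+\varepsilon)d$, we have $I(t)\ge I/2$ and $EF(t)\ge\varepsilon I(t)$. Chebyshev's inequality gives

$$\Pr(T\ge t)=\Pr(F(t)\le0)\le\frac{126}{\varepsilon^2I}.$$

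At $t=(1-\varepsilon)d>0$, we have $I(t)\ge I$. If $\varepsilon I\ge2$, then $EF(t)\le-\varepsilon I(t)/2$, and so $\Pr(T\le t)\le252/(\varepsilon^2I)$. This bound is trivial if $\varepsilon I<2$ or $\varepsilon=1$. Altogether,

$$\Pr(|T-d|\ge\varepsilon d)\le\frac{400}{\varepsilon^2I}\qquad(0<\varepsilon\le1). \tag{7}$$

**Large deviations.** The example in Section 2.1 shows that rare overestimates can dominate the variance. We now exclude them. Fix any $t>0$ and drop it from the notation.

By symmetry and the first identity in (3),

$$1=nE\frac{p(u_1)}{S}=n\kappa\,E\frac{q(y_1)}{p(y_1)+\sum_{i\ge2}p(u_i)}\ge\kappa\,E\frac{\sum_iq(y_i)}{1+P}. \tag{8}$$

For the links, let $H(z_1,\dots,z_n)=\sum_{i\sim k}a(z_i,z_k)$, and read $0/0$ as $0$. By symmetry and the second identity in (3),

$$1\ge nr\,E\frac{a(u_1,u_2)}{H(u_1,u_2,u_3,\dots,u_n)}=n\kappa\,E\frac{w(u_1,v_1)}{H(u_1,v_1,u_3,\dots,u_n)}.$$

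Apart from two copies of $a(u_1,v_1)$, the terms of the last denominator occur as distinct terms of $4L$. That denominator is therefore at most $2+4L\le4(1+P)$. Using symmetry again,

$$E\frac{\sum_iw(u_i,v_i)}{1+P}\le\frac4\kappa. \tag{9}$$

The event $T\ge t$ is the event $Q/(1+P)\ge1$. So (8), (9) and Markov's inequality give

$$\Pr(T\ge\kappa d)\le5/\kappa\qquad(\kappa>0). \tag{10}$$

**Moments.** Let $R=\min\{1,d/n,\lambda/n\}$. By (5), (7) and (10), the probability that $|T/d-1|\ge s$ is at most $1600R/s^2$ for $s\le1$. It is at most $\min\{1600R,5/s\}$ for $s\ge1$.

Let $M$ be the median of 13 independent copies of $T$, and let $Z=|M/d-1|$. If $Z\ge s$, at least seven copies have relative error at least $s$. Hence

$$EZ^4\le C\int_0^1s^3\min\{1,R/s^2\}^7\,ds+CR^2\int_1^\infty s^3s^{-5}\,ds\le CR^2. \tag{11}$$

In particular $EZ^2\le CR$, and we obtain the following theorem.

**Theorem 2.** *Suppose that $N$ is known and no node is isolated. Let $r\ge1$, with $r+1$ dividing $n$. The estimator $M$ uses $13n$ RE samples, $13n$ RN samples and $26nr$ pair queries, and satisfies*

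$$E(M-d)^2\le Cd^2\min\left\{1,\ \frac dn,\ \frac1n\max\Big\{1,\Big(\frac N{dr}\Big)^{1/3}\Big\}\right\}.$$

### 3.4. Correction for Large Samples

Now take $r=n-1$ and put $x=N/(dn)$. The bound on the relative mean squared error in Theorem 2 never falls below order $1/n$. To go further, we use the observed degrees to cancel the leading fluctuation of the link count.

Condition on $M=t$, so that $Z=|\kappa-1|$. Draw $n$ fresh RE endpoints $u_i$ and $n$ fresh RN samples $y_i$, and observe all links among them. Let $\delta_v$ be the unit vector of node $v$, and let $\mathbf 1$ be the all-ones vector. Define

$$b_v=\frac{Nt}{t+d_v},\qquad m_i=b_{u_i}\delta_{u_i}+b_{y_i}\delta_{y_i},$$

$$\hat\tau=\frac2n\sum_i\big(b_{u_i}d_{u_i}+b_{y_i}d_{y_i}\big)-\frac1{n(n-1)}\sum_{i\ne k}m_i^{\top}Am_k. \tag{12}$$

The $v$-th coordinate of $Em_i$ is $b_v(\pi_v+1/N)=1+\eta_v$, where

$$\eta_v=(\kappa-1)\frac{d_v}{t+d_v},\qquad|\eta_v|\le Z.$$

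Since $A\mathbf 1$ is the degree vector and $\mathbf 1^\top A\mathbf 1=\tau$, the error $\tau-\hat\tau$ is the average of $(m_i-\mathbf 1)^\top A(m_k-\mathbf 1)$ over $i\ne k$. With $\xi_i=m_i-Em_i$, this becomes

$$\tau-\hat\tau=\eta^\top A\eta+\frac2n\sum_i\xi_i^\top A\eta+\frac1{n(n-1)}\sum_{i\ne k}\xi_i^\top A\xi_k.$$

The three terms are orthogonal, and we bound them in turn.

- **Constant term.** Its absolute value is at most $Z^2\tau$.
- **Linear term.** We have $|(A\eta)_v|\le Zd_v$ and $b_vd_v\le\kappa\tau$. So $|m_i^\top A\eta|\le2Z\kappa\tau$, and the term has variance at most $16Z^2\kappa^2\tau^2/n$.
- **Quadratic term.** Its variance is $2E(\xi_1^\top A\xi_2)^2/(n(n-1))$. Since $b_v\le N$, we have $0\le m_1^\top Am_2\le4N^2$. Centering one argument at a time cannot increase the second moment, so
$$E(\xi_1^\top A\xi_2)^2\le E(m_1^\top Am_2)^2\le4N^2E(m_1^\top Am_2)\le4N^2(1+Z)^2\tau.$$

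Adding these bounds gives

$$E\big[(\hat\tau/\tau-1)^2\mid M\big]\le Z^4+\frac{16Z^2(1+Z)^2}{n}+\frac{16(1+Z)^2x}{n}\le C\left(Z^4+\frac{(1+Z)^2x}{n}\right). \tag{13}$$

The last step uses $2Z^2/n\le Z^4+1/n^2$ and $1/n\le x$.

Our final estimator is

$$\hat d=\begin{cases}M&\text{if }M<N/n,\\ \hat\tau/N&\text{if }M\ge N/n.\end{cases}$$

The correction is applied exactly when $\kappa\ge x$. We compare the error of $\hat d$ with

$$W=W(N,d,n)=\min\left\{1,\frac dn,\frac{x^{1/3}}n,\frac xn\right\}.$$

Suppose first that $x\ge1$. Then $R\le CW$ and $W\ge1/n$. The uncorrected outcomes contribute at most $EZ^2\le CW$ to $E(\hat d/d-1)^2$. On corrected outcomes, $x\le\kappa\le1+Z$. By (11) and (13), they contribute at most

$$C\,E\big[Z^4+(1+Z)^3/n\big]\le CW.$$

Suppose next that $x<1$. Then $W=x/n$, and (11) gives $EZ^4\le C/n^2\le CW$. By (13), the corrected outcomes contribute at most $CW$. If $x\ge1/2$, the uncorrected outcomes contribute at most $EZ^2\le C/n\le CW$. If $x<1/2$, they have $Z\ge1/2$, and contribute at most $4EZ^4\le CW$.

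We have proved the main theorem.

**Theorem 3.** *Suppose that $N$ is known, no node is isolated, and $n\ge2$. From $14n$ RE samples, $14n$ RN samples, and the subgraph induced by the sampled nodes, the estimator $\hat d$ achieves*

$$E(\hat d-d)^2\le Cd^2\,W=Cd^2\min\left\{1,\ \frac dn,\ \frac{(N/d)^{1/3}}{n^{4/3}},\ \frac N{dn^2}\right\}.$$

Two features of this result deserve comment. First, the sampling is non-adaptive, and the estimator needs no graph parameter other than $N$.

Second, the bound is of smaller order than $d^3/n$ whenever $d\gg(N/n)^{1/4}$. It also gives a relative guarantee that is free of $d$:

$$W\le\left(\frac dn\right)^{1/4}\left(\frac{x^{1/3}}n\right)^{3/4}=\frac{N^{1/4}}{n^{5/4}}. \tag{14}$$

### 3.5. Choosing the Sample Size

The sample size needed for a given accuracy depends on the unknown $d$. A rough value of $d$ can be found cheaply. In round $j=1,2,\dots$, compute $T$ from fresh data with $n=2^j$. Use $r=1$ for pair queries and $r=n-1$ for list queries. Stop when $Q(T)\ge\Lambda$, where $\Lambda$ is a large constant.

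Let $I_j$ be the value of $I$ in round $j$. Since $w_d$ increases with $r$, we have $I_{j+1}\ge2I_j$. By (2) and monotonicity, $Q(T)$ lies between $Q(d)$ and $1+P(d)$. So (4) and Markov's inequality bound the probability of stopping in round $j$ by $2I_j/(\Lambda-1)$.

The rounds with $I_j\le\sqrt\Lambda$ therefore stop with total probability at most $4\sqrt\Lambda/(\Lambda-1)$. By (7), the remaining rounds produce $|T-d|\ge d/2$ with total probability at most $3200/\sqrt\Lambda$. For large $\Lambda$, the value returned lies in $[d/2,3d/2]$ with probability at least $0.999$.

Once $I_j\ge2\Lambda$, a round fails to stop only if $Q(d)$ or $P(d)$ is below half its mean. By the variance bounds of Section 3.3, this has probability at most $C/I_j\le1/4$. The expected cost is thus of the order of the first $n$ with $I\ge2\Lambda$. By (5), this is $O(\min\{d,(N/d)^{1/3}\})$ for pair queries and $O(\min\{d,(N/d)^{1/4}\})$ for list queries.

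We then use the rough value to choose $n$ in Theorem 2 with $r=1$, or in Theorem 3. Markov's inequality, applied to the preliminary cost and to the final squared error, gives the following.

**Corollary 1.** *Suppose that $N$ is known, no node is isolated, and RN and RE samples are available. Let $0<\varepsilon<1$. Without knowing $d$, one can, with probability at least $0.99$, estimate it within a factor $1\pm\varepsilon$ using the following total number of queries.*

*(a) With pair queries: $O\big(\varepsilon^{-2}\min\{d,(N/d)^{1/3}\}\big)$, which is $O(N^{1/4}\varepsilon^{-2})$.*

*(b) With list queries:*

$$O\left(\min\left\{\frac d{\varepsilon^2},\ \frac{(N/d)^{1/4}}{\varepsilon^{3/2}},\ \frac{(N/d)^{1/2}}{\varepsilon}\right\}\right),\quad\text{which is }O(N^{1/5}\varepsilon^{-8/5}).$$

For constant $\varepsilon$, part (a) matches the $\Omega(N^{1/4})$ lower bound of [2, Theorem 1.1(b)] up to a constant factor.

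## 4. The Limit of Variance Reduction

We now consider any randomized adaptive algorithm that knows $N$ and makes at most $n$ queries. Each query is an RN sample, an RE sample, or a list query on any node. We construct two graphs that the algorithm cannot tell apart.

### 4.1. The Graphs

Put $\beta=1/200$. Fix $d_*\ge1$ and assume $1\le n\le\beta N/(1000d_*)$. Define

$$\rho=\max\left\{\frac1n,\ \frac1{d_*},\ \left(\frac{1000\,d_*n}{\beta N}\right)^{1/3}\right\}\le1,\qquad\theta=\frac{\beta}{\sqrt{n\rho}}\le\beta,$$

$$D=2\lceil8d_*/\rho\rceil,\qquad K_0=\lceil d_*N/D^2\rceil,\qquad K_1=K_0+\lfloor\theta K_0\rfloor.$$

Since $16d_*/\rho\le D\le18d_*/\rho$, we have

$$\frac{d_*N}{D^2}\ge\frac{\rho^2N}{324\,d_*}\ge\frac{3n}{\beta\rho}.$$

It follows that

$$n\le\frac{\rho K_0}3,\qquad\theta K_0\ge3,\qquad d_*N\le K_0D^2\le2d_*N,\qquad K_1D\le\frac{\rho N}4. \tag{15}$$

For $i=0,1$, the graph $G_i$ consists of $K_i$ disjoint cliques of $D$ nodes and a perfect matching on the remaining nodes. If $N$ is odd, we first set aside three fixed nodes as a path, which is revealed in advance. All other nodes are labelled uniformly at random.

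The volume of $G_i$ is $\tau_i=N'+K_iD(D-2)$, where $N'$ is the even member of $\{N,N+1\}$. Using $D\ge16$ and (15),

$$\tfrac78K_0D^2\le\tau_0\le3d_*N,\qquad\tau_0\le\tau_1\le(1+\theta)\tau_0,\qquad\frac{\tau_1-\tau_0}N\ge\frac{7\theta d_*}{16}. \tag{16}$$

In particular, both average degrees lie in $[d_*/2,5d_*]$.

### 4.2. The Information in a Query

We strengthen every query so that it also reveals the whole component that it touches. Fix a history of fewer than $n$ queries, in which $j$ cliques have been revealed.

The next answer has one of three types: an old component, a new matching edge, or a new clique. The unrevealed nodes are still labelled uniformly. Given its type, the answer therefore has the same distribution under both graphs, and it suffices to compare the probabilities of the types. Under either graph, at least $N/2$ matching nodes are unrevealed, and the two counts differ by at most $\theta K_0D\le\theta N/4$.

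- **RE sample.** Under $G_0$, an old component has probability at most $nD^2/\tau_0\le\rho$. A new matching edge has probability at most $N/\tau_0\le2\rho$. By (16) and the counts above, each of these probabilities changes by a relative amount of at most $2\theta$ under $G_1$. A new clique has probability $(K_0-j)D(D-1)/\tau_0\ge1/6$ under $G_0$.
- **List query.** A revealed node gives no information. An unrevealed node lies in a clique with probability $(K_i-j)D/U$, where $U\ge N/2$ is the number of unrevealed nodes. This is at most $\rho/2$, and its relative change is at most $\theta K_0/(K_0-j)\le2\theta$. The other type has probability at least $1/2$.
- **RN sample.** The algorithm can simulate this by a list query on a uniformly chosen label.

In every informative case, one type has probability at least $1/6$ under $G_0$. The other types have total probability at most $3\rho$, and each changes by a relative amount of at most $2\theta$. The $\chi^2$ divergence of the next answer is therefore at most

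$$(2\theta)^2\cdot3\rho+6\,(2\theta\cdot3\rho)^2\le228\,\theta^2\rho.$$

We use three standard facts [16, Chapter 2]. The Kullback–Leibler divergence $\mathrm{KL}$ is at most the $\chi^2$ divergence, it obeys the chain rule, and total variation distance is at most $\sqrt{\mathrm{KL}/2}$. The two full transcripts thus have

$$\mathrm{KL}\le228\,n\theta^2\rho=228\beta^2,$$

and their total variation distance is below $0.1$.

An estimate cannot be closer than half the gap in (16) to both average degrees. So under one of the two graphs, the error is at least $7\theta d_*/32$ with probability at least $0.45$. By averaging, the same holds for some fixed labelling. Finally,

$$\theta^2=\frac{\beta^2}{n\rho}\ge c\min\left\{1,\ \frac{d_*}n,\ \frac{(N/d_*)^{1/3}}{n^{4/3}}\right\}.$$

This gives the counterpart of Theorem 3.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $d_*\ge1$ and $1\le n\le cN/d_*$. Consider any adaptive algorithm that knows $N$ and uses at most $n$ RN samples, RE samples and list queries in total. There is a graph on $N$ nodes, with no isolated nodes and average degree $d\in[d_*/2,5d_*]$, on which its output $\tilde d$ satisfies*

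$$\Pr\big((\tilde d-d)^2\ge c\,d^2\,W(N,d,n)\big)\ge0.45.$$

Now choose $d_*=(N/n)^{1/4}$. The hypothesis holds when $n$ is at most a small constant times $N$, and $W$ is then of order $\min\{1,N^{1/4}n^{-5/4}\}$. This matches (14). Moreover, $N^{1/5}\varepsilon^{-8/5}\le N$ whenever $\varepsilon\ge N^{-1/2}$, so we may take $n$ to be a small constant times $N^{1/5}\varepsilon^{-8/5}$. Together with Corollary 1, this settles the worst case.

**Corollary 2.** *Suppose that $N$ is known, and that RN samples, RE samples and list queries are allowed. Over graphs on $N$ nodes without isolated nodes, the minimax relative mean squared error with $1\le n\le cN$ queries is*

$$\Theta\big(\min\{1,\ N^{1/4}n^{-5/4}\}\big).$$

*For $N^{-1/2}\le\varepsilon\le c$, estimating $d$ within a factor $1\pm\varepsilon$ with probability $2/3$ takes $\Theta(N^{1/5}\varepsilon^{-8/5})$ queries in the worst case.*

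## 5. Conclusions

On graphs without isolated nodes, the bound $d^3/n$ of Lu and Wang holds at every sample size once the harmonic mean is replaced by the estimator (1). When $N$, RN samples and the links between sampled nodes are also available, its order can be improved. The worst-case relative mean squared error then decays as $N^{1/4}n^{-5/4}$. For $N^{1/5}\le n\le cN$, neither adaptivity nor complete neighbour lists can improve that rate.

Several questions remain. Our lower bound covers $n\le cN/d$, and we do not know whether the term $N/(dn^2)$ is optimal beyond that range. We have not determined the best dependence on $\varepsilon$ for pair queries, or for the count-only queries of [2]. The constants in Theorems 2 and 3 are not optimized, and we have not tested the estimators on real networks.
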